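# Independent Component Analysis: the Minimax Risk of the $L_2$ Contrast near Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L_2$ distance $K$ between the density of a linear mixture of independent sources and the product of its marginals. The source densities are bounded, compactly supported and lie in a ball of $B_{s2\infty}$. The mixing matrix and its inverse are bounded, and the parameters of this class are known. For every $s>0$ and every fixed dimension, we determine up to constants the minimax quadratic risk for $K^2$ on the set $\{K\le\delta\}$, uniformly in $\delta\in(0,1]$. It follows that $K$ itself can be estimated uniformly at rate $n^{-1/2}$ if and only if $s\ge5/4$. We also determine the minimax order of the dependence left by a well conditioned demixing matrix. The proofs rest on an equivalence between $K$ and the moduli of continuity of the sources.

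## 1. Introduction

Several sensors record linear combinations of unrelated signals, and one wishes to retrieve the signals without knowing the combinations. Independent component analysis (ICA) looks for the linear transformation of the data with the least dependent coordinates, dependence being measured by a contrast. Good candidates all have a small contrast, so it matters how precisely small values can be estimated.

Contrasts have been built from cumulants (Comon, 1994; Cardoso, 1999), reproducing kernels (Bach and Jordan, 2002) and characteristic functions (Eriksson and Koivunen, 2003). For smooth sources, Samarov and Tsybakov (2004) estimated the directions at the parametric rate, and Chen and Bickel (2006) did so efficiently.

In the density model one observes $n$ independent copies of $X=AS\in\mathbb R^d$, where $S$ has density $f=f^1\otimes\dots\otimes f^d$. Let $f_A$ be the density of $X$, let $f_A^\star$ be the product of its marginals, and put
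$$K=\|f_A-f_A^\star\|_2 .$$
For compactly supported densities of Besov regularity $s$, Barbedor (2005) proposed a wavelet estimator of $K^2$ with quadratic risk of order $n^{-4s/(4s+d)}$. Using U-statistics, Barbedor (2006) lowered this to $n^{-1}+n^{-8s/(4s+d)}$, where the first term disappears at independence. This is the closest earlier result that we know.

For $K$ itself, such bounds give at best the rate $n^{-2s/(4s+d)}$, which is never parametric. Going further requires the mixture structure. Without it, smaller dependence between two vectors of total dimension $d$ cannot be detected over Sobolev balls (Albert et al., 2022; see also Berrett et al., 2021).

In this paper we find the exact order of the risk at every distance from independence. The model, specified in Section 2, has bounded, compactly supported sources in a Besov ball and a well conditioned matrix. Put
$$k=(n^2/\log n)^{1/(4s+1)}\ \text{ if } s<3/4,\qquad k=n^{2/(4s+1)}\ \text{ if } s\ge 3/4,$$
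$$R_n(\delta)=\min\Big\{\delta^2,\ \frac{\delta}{\sqrt n}+k^{-2s}\min(1,k\delta)^2\Big\}.$$
The main result, Proposition 5.1, is that uniformly in $0<\delta\le1$,
$$\inf_{\hat C}\ \sup_{K\le\delta}\ E(\hat C-K^2)^2\asymp R_n(\delta)^2 .$$
One estimator, which does not use $\delta$, attains this order whenever the constant $0$ does not.

We deduce the minimax rate $r_n$ for estimating $K$ (Corollary 5.1). We also find the minimax order $\rho_n$ of the value of $K$ that remains after demixing (Proposition 6.1).

| regularity | $r_n$ | $\rho_n$ |
|---|---|---|
| $0<s<3/4$ | $(\log n/n^2)^{s/(4s+1)}$ | $(\log n/n^2)^{s/(4s+1)}$ |
| $3/4\le s<1$ | $n^{-2s/(4s+1)}$ | $n^{-s/2}$ |
| $s=1$ | $n^{-2/5}$ | $(\log n/n)^{1/2}$ |
| $1<s<5/4$ | $n^{-(4s-2)/(4s+1)}$ | $n^{-1/2}$ |
| $s\ge5/4$ | $n^{-1/2}$ | $n^{-1/2}$ |

The dimension enters only through the constants. Our estimators use the parameters of the class. Adaptation and computational cost are not studied.

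Several tools are borrowed. Multiplying marginal estimates in an estimated frame is the approach of Samarov and Tsybakov (2004). Bias correction for quadratic functionals goes back to Bickel and Ritov (1988) and Laurent (1996), and our lower bounds use random signs as in Ingster (1993). A logarithmic price for an unknown direction was found by Lepski and Rebelles (2020) in pointwise density estimation.

## 2. Notations

- *Besov balls*

We write $\mathcal Fg(t)=\int g(x)e^{2\pi\mathrm i\,t\cdot x}dx$, and $\|\cdot\|$ for the $L_2$ norm of a function. Let $\mathcal B$ be the set of probability densities $g$ supported in $[-1,1]$ such that $\|g\|_\infty\le L$ and
$$\|\mathcal Fg\,1_{|\xi|\ge T}\|\le L(1+T)^{-s}\qquad\text{for all }T\ge0 .$$
The best constant in the last inequality is an equivalent norm on $B_{s2\infty}(\mathbb R)$.

- *The model*

Let $\mathcal M(\kappa)$ be the set of $d\times d$ matrices with $\|M\|_{\rm op},\|M^{-1}\|_{\rm op}\le\kappa$. The model is $A\in\mathcal M(\kappa)$ and $f^1,\dots,f^d\in\mathcal B$, and all suprema of risks are taken over it. We assume $d\ge2$, $s>0$, $\kappa\ge2$ and, for the lower bounds, $L\ge L_0(s)$ with $L_0$ given in Section 5.

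Positive constants $c,C$, and those implied by $\asymp$ and $O$, depend only on $d,s,L,\kappa$. We take $n$ larger than such a constant.

Put $\phi_\ell=\mathcal Ff^\ell$ and $\phi=\mathcal Ff$. For an invertible $M$, put $D_M=\mathcal F(f_M-f_M^\star)$ and $K(M)=\|D_M\|$. Thus $K=K(A)$. Permuting the rows of $M$ does not change $K(M)$.

Let $\theta(M)$ be the smallest value, over permutations of the rows, of the largest off-diagonal modulus. It is the entrywise distance from $M$ to the products of a diagonal matrix and a permutation matrix. Hence, on any fixed $\mathcal M(\kappa')$,
$$\theta(M^{-1})\le C\theta(M),\qquad \theta(MM')\le C\big(\theta(M)+\theta(M')\big).\tag{1}$$

- *Wavelets and modulus of continuity*

For $g\in L_2(\mathbb R)$ and $\theta\geq0$ define
$$\omega(g,\theta)=\|\min(1,\theta|\xi|)\,\mathcal Fg\| .$$
This is nondecreasing in $\theta$, and $\omega(g,a\theta)\le a\,\omega(g,\theta)$ for $a\ge1$.

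Let $\psi$ be a Daubechies wavelet of regularity greater than $s+1$, and let $\beta_{ji}=\langle g,\psi_{ji}\rangle$. We use two standard facts (Meyer, 1992). First, the $B_{spq}$ norm of a finite wavelet sum with levels $j\geq0$ is equivalent to the $\ell_q$ norm of $2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_{\ell_p}$. Second, $\|g'\|^2\asymp\sum_{j,i\in\mathbb Z}4^j\beta_{ji}^2$. The second fact gives
$$\omega(g,\theta)^2\asymp\inf_h\big(\|g-h\|^2+\theta^2\|h'\|^2\big)\asymp\sum_{j,i\in\mathbb Z}\min(1,2^j\theta)^2\beta_{ji}^2 .\tag{2}$$
So $\omega$ is equivalent to the usual $L_2$ modulus of continuity.

For $g\in\mathcal B$ and $0<\theta\le1/2$,
$$c\theta\le\omega(g,\theta)\le C\begin{cases}\theta^s,&s<1,\\ \theta\sqrt{\log(1/\theta)},&s=1,\\ \theta,&s>1.\end{cases}\tag{3}$$
The left side holds because $|\mathcal Fg|\ge1/2$ on $|\xi|\le1/(4\pi)$. The right side follows by summing over dyadic bands.

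## 3. Contrast, modulus of continuity

We begin with some consequences of the assumptions on the sources. They remain true, with other constants, after bounded translations and after rescalings by factors of order one.

**Lemma 3.1 (sources)** *Let $\Psi_\ell=|\phi_\ell|+|\phi_\ell'|$.*

*(a) $\|\Psi_\ell1_{|\xi|\ge T}\|\le C(1+T)^{-s}$ for $T\geq0$, and $\|\min(1,\theta|\xi|)\Psi_\ell\|\le C\omega(f^\ell,\theta)$ for $\theta\le1/2$.*

*(b) $1-|\phi_\ell(\xi)|^2\asymp\min(1,\xi^2)$. In particular $\operatorname{Var}S^\ell\asymp1$.*

*(c) If $|w|\asymp1$ and $|w_\ell|\asymp1$, then $w\cdot S$ has a density bounded by $C$, and $|\phi(\xi w)|+|\nabla\phi(\xi w)|\le C\Psi_\ell(w_\ell\xi)$.*

*(d) There is an integer $p_0=p_0(L)$ such that each $S^\ell$ has a cumulant of some order $3\le p\le p_0$ with modulus at least $c$.*

**Proof.** (a) Write $xf^\ell(x)=\chi(x)f^\ell(x)$ with a fixed $\chi\in C_c^\infty$. Then $\phi'_\ell=2\pi\mathrm i\,\mathcal F\chi*\phi_\ell$. By Minkowski's inequality,
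$$\|\phi_\ell'1_{|\xi|\ge T}\|\le C\int|\mathcal F\chi(y)|\big(1+(T-|y|)_+\big)^{-s}dy\le C(1+T)^{-s}.$$
Since $\min(1,\theta|\xi|)\le\min(1,\theta|\xi-y|)+\theta|y|$, the same argument bounds the second norm by $C(\omega(f^\ell,\theta)+\theta)$. Conclude by (3).

(b) We have $1-|\phi_\ell(\xi)|^2=2E\sin^2(\pi\xi Z)$, where $Z$ is the difference of two independent copies of $S^\ell$. The upper bound follows from $|Z|\le2$. The set of $z\in[-2,2]$ with $|\sin\pi\xi z|\le a\min(1,|\xi|)$ has measure at most $Ca$ when $\xi\neq0$. The density of $Z$ is at most $L$, so this set has probability at most $1/2$ for a small constant $a$. This gives the lower bound.

(c) The density of $w\cdot S$ is a mixture of translates of that of $w_\ell S^\ell$. The second claim holds because all $\phi_m$ and $\phi_m'$ are bounded.

(d) Otherwise some sequence of laws on $[-1,1]$, with densities at most $L$, would converge weakly to a law whose cumulants of order at least 3 all vanish. That law would be Gaussian, compactly supported and of positive variance, which is impossible. ∎

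Let $\Gamma(M)$ be the largest modulus of a joint cumulant of $Y=MS$, of order at most $p_0$, whose indices are not all equal. The next lemma is a quantitative form of the cumulant identification principle of Comon (1994).

**Lemma 3.2 (cumulants)** *For $M\in\mathcal M(2\kappa^2)$ one has $\theta(M)\le C\Gamma(M)$ and $\Gamma(M)\le CK(M)$. Moreover there is an estimator $\tilde W\in\mathcal M(\kappa)$ such that*
$$P\big(\theta(\tilde WA)>x/\sqrt n\big)\le Ce^{-cx^2},\qquad x>0.\tag{4}$$

**Proof.** Fix $\ell$ and take $p$ from Lemma 3.1(d). For $i\ne i'$, with $p-2$ copies of $S^\ell$,
$$\operatorname{cum}(Y^i,Y^{i'},S^\ell,\dots,S^\ell)=M_{i\ell}M_{i'\ell}\operatorname{cum}_p(S^\ell).$$
Substituting $S=M^{-1}Y$ on the left gives $|M_{i\ell}M_{i'\ell}|\le C\Gamma(M)$. Each column has an entry of modulus at least $c$, so its other entries are $O(\Gamma(M))$. If $\Gamma(M)$ is small, the large entries lie in distinct rows, since no row of $M$ is small. This proves the first inequality, which is trivial when $\Gamma(M)$ is not small.

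The densities $f_M$ and $f_M^\star$ are supported in a fixed cube, so their moments of order at most $p_0$ differ by $O(K(M))$. Cumulants are polynomials in the moments, and the mixed cumulants of $f^\star_M$ vanish. Hence $\Gamma(M)\le CK(M)$.

Let $\tilde W$ be a measurable minimizer over $\mathcal M(\kappa)$ of the empirical version of $W\mapsto\Gamma(WA)$. Let $Z$ be the largest error of an empirical moment of $X$ of order at most $p_0$. The empirical and true criteria differ uniformly by at most $CZ$, and the true one vanishes at $A^{-1}$. So $\Gamma(\tilde WA)\le CZ$, and Hoeffding's inequality gives (4). ∎

**Proposition 3.1 (size of the contrast)** *Let $M\in\mathcal M(2\kappa^2)$, with rows in an order that achieves $\theta(M)$, and put $\theta_\ell=\max_{m\ne\ell}|M_{\ell m}|$. Then*
$$K(M)\asymp\max_\ell\,\omega(f^\ell,\theta_\ell).\tag{5}$$
*For $T\ge1$ one has $\|D_M1_{|t|_\infty\geq T}\|\le CT^{-s}$. If $s>1$, then also*
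$$\|D_M1_{|t|_\infty\geq T}\|\le CT^{-s}\min\big(1,TK(M)\big).\tag{6}$$

**Proof.** Lemma 3.1(a),(c), applied separately to $f_M$ and $f_M^\star$, gives $K(M)\le C$ and the bound $CT^{-s}$. Let $\theta=\theta(M)$ and let $\theta_0$ be a small constant. If $\theta>\theta_0$, both sides of (5) are of order one by Lemma 3.2 and (3), and (6) follows.

Assume $\theta\le\theta_0$. The diagonal entries of $M$ are then of order one. We absorb them into the sources, and we center the sources. This leaves $|D_M|$ unchanged and alters the other quantities by bounded factors. So we may assume $M=I+E$, where $E$ has zero diagonal.

*Upper bounds.* Put $N(t)=\sum_\ell\theta_\ell|t_\ell|$ and $\Psi=\Psi_1\otimes\dots\otimes\Psi_d$. For $0\le\tau\le1$ put $t^\tau=t+\tau E^\top t$. We have
$$\mathcal Ff_M(t)=\phi(t^1),\qquad \mathcal Ff_M^\star(t)=\phi(t)\prod_{\ell\ne m}\phi_m(E_{\ell m}t_\ell).$$
Since $|E^\top t|_\infty\le N(t)$, comparing both expressions with $\phi(t)$ gives
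$$|D_M(t)|\le C\min(1,N(t))\Big(\Psi(t)+\Psi(t^1)+\int_0^1\Psi(t^\tau)\,d\tau\Big).$$
When $d\theta\le1/2$, we have $N(t^\tau)\ge N(t)/2$ and $|t^\tau|_\infty\ge|t|_\infty/2$. Changing variables yields, for all $T\ge0$,
$$\|D_M1_{|t|_\infty\ge T}\|\le C\,\|\min(1,N)\,\Psi\,1_{|t|_\infty\ge T/2}\| .$$
With $T=0$, Lemma 3.1(a) gives the upper bound in (5). For $s>1$ and $T\ge1$, use $N(t)\le d\theta|t|_\infty$ and sum over dyadic shells. The right side is then at most $C\theta T^{1-s}$. Since $\theta\le CK(M)$, this proves (6).

*Lower bound, low frequencies.* The function $f_M-f_M^\star$ is supported in a fixed cube. By the Cauchy–Schwarz inequality, its integrals over parallel hyperplanes form a function of norm at most $CK(M)$. The same holds after multiplication by a coordinate. Hence, for $|w|\asymp1$,
$$\|D_M(\xi w)\|_{L_2(d\xi)}+\|\nabla D_M(\xi w)\|_{L_2(d\xi)}\le CK(M).\tag{7}$$

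We treat $\ell=1$, assuming $\theta_1>0$. Choose $m$ with $|E_{1m}|=\theta_1$, and let $\mu$ be the first row of $M$. The sources are centered, so $\partial_m\mathcal Ff_M^\star$ vanishes on the first axis. Thus
$$\partial_mD_M(\xi e_1)=\partial_m\phi(\xi\mu)+\sum_\ell E_{m\ell}\,\partial_\ell\phi(\xi\mu).$$
The last sum has norm $O(\theta)$ by Lemma 3.1(c). By (7) and Lemma 3.2, $\|\partial_m\phi(\xi\mu)\|\le CK(M)$. Now
$$\partial_m\phi(\xi\mu)=\phi_1(\xi)\,\phi_m'(E_{1m}\xi)\prod_{\ell\ne1,m}\phi_\ell(E_{1\ell}\xi),$$
and $\phi_m'(y)=-4\pi^2y\operatorname{Var}S^m+O(y^2)$. Take $T=c_0/\theta_1$ with $c_0$ a small constant. On $|\xi|\le2T$ the product has modulus at least $c\theta_1|\xi\phi_1(\xi)|$. Therefore
$$\|\theta_1\xi\,\phi_11_{|\xi|\le2T}\|\le CK(M).\tag{8}$$

*Lower bound, high frequencies.* Let $w$ be the first row of $M^{-1}=I-E+E^2M^{-1}$. Then $w_1=1+O(\theta^2)$ and $|w_m|\ge\theta_1/2$. We have $\mathcal Ff_M(\xi w)=\phi_1(\xi)$. For $|\xi|>2T$, Lemma 3.1(b) gives
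$$|\mathcal Ff_M^\star(\xi w)|\le|\phi_1(w_1\xi)\phi_m(w_m\xi)|\le(1-\eta)|\phi_1(w_1\xi)|,$$
with $\eta>0$ independent of $\theta_0$. Put $a(T)=\|\phi_11_{|\xi|>T}\|$. For $\theta_0$ small, (7) gives
$$a(2T)\le CK(M)+(1-\eta/2)\,a(T).$$
By (8), $a(T)\le a(2T)+CK(M)$. Hence $a(2T)\le CK(M)$. Together with (8), this shows $\omega(f^1,\theta_1)\le CK(M)$. ∎

## 4. Risk upper bound

The construction uses $3d+3$ independent samples. We give each of them size $n$, since splitting the data changes the rates only by constants. The first two provide a pilot demixing matrix.

**Lemma 4.1 (pilot)** *There is an estimator $\hat W\in\mathcal M(2\kappa)$ with $E\,K(\hat WA)^4\le C\rho_n^4$.*

**Proof.** For $s\ge3/4$ take $\hat W=\tilde W$. By (5),
$$K(\tilde WA)\le C\big(1+\sqrt n\,\theta(\tilde WA)\big)\max_\ell\omega(f^\ell,n^{-1/2}),$$
and (3) and (4) conclude. The case $s<3/4$ is Lemma 7.1 in the Appendix. ∎

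Order the rows of $\hat W$ so as to achieve $\theta(\hat W)$. Let $\hat\phi^{(1)},\dots,\hat\phi^{(d)}$ be the empirical characteristic functions of $d$ new samples of $X$. For an invertible $W$ with rows $w_\ell$, define
$$F_W(t)=\prod_{\ell=1}^d\hat\phi^{(\ell)}(u_\ell w_\ell),\qquad\text{where } t=W^\top u=\sum_\ell u_\ell w_\ell .$$
The frequencies retained are
$$\Omega=Q\cap(H\cup\hat W^\top H),\qquad Q=[-k,k]^d,\qquad H=\Big\{u:\prod_\ell\max(1,|u_\ell|)\le k\sqrt n\Big\}.$$
When $2k=2^j$, restriction to $Q$ is the projection at level $j$ for the Shannon wavelet. So $k$ plays the role of the resolution in the wavelet contrast.

Put
$$G=(F_{\hat W}-F_I)1_\Omega,$$
and let $G'$ be built in the same way from $d$ further samples. The two terms of $G$ use the same observations, so that their errors nearly cancel close to independence.

The last $d+1$ samples provide independent variables $X_i$ of density $f_A$ and $X_i^\star$ of density $f_A^\star$. The coordinates of $X_i^\star$ are taken from different samples. With $g=\mathcal F^{-1}G$, which is real, define
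$$\hat C=\begin{cases}\langle G,G'\rangle,&s>1,\\[1mm] \dfrac2n\displaystyle\sum_{i=1}^n\big(g(X_i)-g(X_i^\star)\big)-\langle G,G'\rangle,&s\le1.\end{cases}\tag{9}$$

For a random element $Z$ of $L_2(\Omega)$, with expectations taken given $\hat W$, put
$$\sigma(Z)^2=\sup_{\|h\|\le1}E|\langle Z-EZ,h\rangle|^2,\qquad\nu(Z)^2=E\|Z-EZ\|^2 .$$
Both $\sigma$ and $\nu$ are seminorms. Multiplying $Z$ by a function that is fixed given $\hat W$ and bounded by $a$ multiplies them by at most $a$.

**Lemma 4.2 (moments of $G$)** *Let $D=D_A$, $\bar G=E(G\mid\hat W)$, $\zeta=\|\bar G-D1_Q\|$ and $\lambda=\min(1,k\theta(\hat W))$.*

*(a) $E\zeta^4\le Ck^{-4s}$ if $s\le1$, and $E\zeta^4\le Cn^{-2}$ if $s>1$.*

*(b) $\sigma(G)^2\le C\lambda^2/n$ and $\nu(G)^2\le C\lambda^2k/n$.*

**Proof.** (a) For fixed $W\in\mathcal M(2\kappa)$, we have $EF_W(W^\top u)=\mathcal Ff^\star_{WA}(u)$. Therefore
$$EF_I=\mathcal Ff_A^\star,\qquad\|EF_W-\mathcal Ff_A\|=|\det W|^{1/2}K(WA).$$
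For $s'<s$, Lemma 3.1(a),(c) bounds the norm of $\prod_\ell\max(1,|u_\ell|)^{s'}\mathcal Ff^\star_{WA}(u)$ by a constant. So the norm of $EF_W$ outside $W^\top H$ is at most $C(k\sqrt n)^{-s'}$. It follows that
$$\zeta\le CK(\hat WA)+C(k\sqrt n)^{-s'}.$$
For $s>1$, take $s'=1$. For $s\le1$, take $s'=4s/5$, and note that $k\sqrt n\ge k^{5/4}$ and $\rho_n\le Ck^{-s}$. In both cases Lemma 4.1 concludes.

(b) Let $W$ lie in a fixed $\mathcal M(\kappa')$. Consider a product $Z(t)=\prod_\ell Z_\ell(u_\ell)$, where $Z_\ell(\xi)$ is the average of $b_\ell(X)e^{2\pi\mathrm i\xi w_\ell\cdot X}$ over the $\ell$th sample, and $b_\ell$ is either $1$ or a coordinate. We claim that
$$\sigma(Z)^2\le C/n,\qquad\nu(Z)^2\le Ck/n.\tag{10}$$

On $\Omega$ we have $|u_\ell|\le Ck$. By Lemma 3.1(c), $\|EZ_\ell\|\le C$ and $w_\ell\cdot X$ has a bounded density. By Plancherel's theorem, the covariance operator $\Sigma_\ell$ of $Z_\ell$ on $L_2[-Ck,Ck]$ then has norm at most $C/n$. The covariance operator of the tensor product is
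$$\bigotimes_\ell(\Sigma_\ell+\Pi_\ell)-\bigotimes_\ell\Pi_\ell,\qquad \Pi_\ell=\langle\cdot,EZ_\ell\rangle EZ_\ell .$$
Each term of its expansion contains some $\Sigma_\ell$, which proves the first bound. Pointwise,
$$\operatorname{Var}Z(t)\le\frac Cn\sum_\ell\prod_{m\ne\ell}|EZ_m(u_m)|^2+\frac C{n^2}.$$
Integrating over $\Omega$, whose volume is at most $Ck\sqrt n(\log n)^{d-1}\le Ckn$, proves the second.

If $\lambda=1$, apply (10) to $F_{\hat W}$ and $F_I$. Otherwise $\theta(\hat W)<1/k$. Let $W_\tau$, $0\le\tau\le1$, be the segment from the diagonal part of $\hat W$ to $\hat W$. It stays in a fixed $\mathcal M(\kappa')$, and $F_{W_0}=F_I$. For fixed $t\in\Omega$, the derivative of $u_\ell w_\ell$ along the segment has length at most $C\theta(\hat W)|t|\le C\lambda$.

So $\partial_\tau F_{W_\tau}$ is a sum of $d^2$ products covered by (10), each multiplied by a function bounded by $C\lambda$. Integration in $\tau$ proves (b). ∎

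**Proposition 4.1 (risk upper bound for $\hat C$)** *At every point of the model,*
$$E(\hat C-K^2)^2\le C\begin{cases}K^2/n+k^{-4s},&s\le1,\\ n^{-2}+K^2/n+k^{-4s}\min(1,kK)^4,&s>1.\end{cases}$$

**Proof.** We first work given $\hat W$. The statistic $\langle G,G'\rangle$ has mean $\|\bar G\|^2$. Since $\|\bar G\|\le K+\zeta$ and $k/n^2\le k^{-4s}$,
$$\operatorname{Var}\langle G,G'\rangle\le2\sigma(G)^2\|\bar G\|^2+\sigma(G)^2\nu(G)^2\le C\frac{(K+\zeta)^2}n+C\lambda^4k^{-4s}.\tag{11}$$

Let $s>1$. By (6), the bias satisfies
$$\big|\|\bar G\|^2-K^2\big|\le2K\zeta+\zeta^2+Ck^{-2s}\min(1,kK)^2 .$$
Write $\hat W=(\hat WA)A^{-1}$. By (1) and Lemma 3.2, $\lambda\le C\min(1,kK)+CkK(\hat WA)$. Lemma 4.1 then gives
$$k^{-4s}E\lambda^4\le Ck^{-4s}\min(1,kK)^4+Ck^{4-4s}n^{-2},$$
and $k^{4-4s}\le1$. Averaging over $\hat W$ with Lemma 4.2(a) proves the claim.

Let $s\le1$. Given $G$, the average $V=n^{-1}\sum_i(g(X_i)-g(X_i^\star))$ has mean $\langle G,D\rangle$. Its conditional variance is at most $C\|G\|^2/n$, because $f_A$ and $f_A^\star$ are bounded. Hence
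$$\operatorname{Var}V\le\sigma(G)^2K^2+\frac Cn\big(\|\bar G\|^2+\nu(G)^2\big)\le C\frac{(K+\zeta)^2}n+Ck^{-4s}.$$
The mean of $\hat C$ is
$$2\langle\bar G,D\rangle-\|\bar G\|^2=K^2-\|D-\bar G\|^2,$$
and $\|D-\bar G\|\le\zeta+Ck^{-s}$. Combine these bounds with (11) and average over $\hat W$, using $\zeta^2/n\le\zeta^4+n^{-2}$ and $n^{-2}\le k^{-4s}$. ∎

## 5. Risk lower bound

Fix an even density $f_0$ supported in $[-1,1]$, positive and constant on $[-1/2,1/2]$, with $\sqrt{f_0}\in C^\infty$. Put $\phi_0=\mathcal Ff_0$. Let $L_0(s)$ be twice the smallest $L$ for which $f_0\in\mathcal B$.

Let $A_\theta$ be the shear $X^1=S^1+\theta S^2$, $X^m=S^m$ for $m\ge2$. Let $P_{\theta,u}$ be the law of $X$ when $f^1=f_0+u$ and the other sources have density $f_0$. For this law,
$$D(t)=\phi_1(t_1)\big[\phi_0(t_2+\theta t_1)-\phi_0(\theta t_1)\phi_0(t_2)\big]\prod_{m\ge3}\phi_0(t_m).$$
Its contrast is therefore
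$$K^2_{\theta,u}=\int|\phi_0+\mathcal Fu|^2(\xi)\,q(\theta\xi)\,d\xi,\qquad q(y)=\|f_0\|^{2d-4}\int|e^{2\pi\mathrm iyx}-\phi_0(y)|^2f_0(x)^2dx.\tag{12}$$
The function $q$ is smooth with bounded derivatives. It vanishes only at $0$, where $q''(0)>0$, and it has a positive limit at infinity. Thus $q(y)\asymp\min(1,y^2)$.

We use random perturbations
$$u=\sum_j\epsilon_j2^{-j/2}\sum_{i\in I_j}z_{ji}\psi_{ji},\qquad0\le\epsilon_j\le b\,2^{-js}.\tag{13}$$
Here the $z_{ji}$ are independent symmetric signs, and $I_j$ indexes the wavelets supported in $[-1/4,1/4]$. There are finitely many levels, all tending to infinity with $n$, so $|I_j|\asymp2^j$.

In Sections 5 and 6 the constants $c,C$ do not depend on $b$. We choose $b$ small first and then take $n$ large. The supremum norm and the $B_{s2\infty}$ norm of $u$ are $O(b)$, so $f_0+u\in\mathcal B$. By (2),
$$\omega(u,\theta)^2\asymp\sum_j\epsilon_j^2\min(1,2^j\theta)^2.\tag{14}$$

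**Lemma 5.1 (indistinguishable mixtures)**

*(a) $\mathrm{TV}(P^n_{\theta,0},P^n_{\theta',0})\le C\sqrt n\,|\theta-\theta'|$.*

*(b) $\chi^2(E_uP^n_{\theta,u},P^n_{\theta,0})\le\exp\big(Cn^2\sum_j\epsilon_j^42^{-j}\big)-1$.*

*(c) Let $s<3/4$, and let $u$ have the single level $k/2<2^j\le k$. Let $\theta$ be independent of $u$ and uniform on a subinterval of $[0,4b/\sqrt n]$ of length $b/\sqrt n$. For $b$ small, $\mathrm{TV}(E_{\theta,u}P^n_{\theta,u},P^n_{0,0})\le Cb+o(1)$, uniformly in $\epsilon_j$.*

**Proof.** (a) Since $\sqrt{f_0}$ is smooth and compactly supported, the Hellinger distance between $P_{\theta,0}$ and $P_{\theta',0}$ is at most $C|\theta-\theta'|$.

(b) Let $u'$ be an independent copy of $u$. Then
$$1+\chi^2=E\big(1+\langle u,u'\rangle/f_0(0)\big)^n\le\prod_{j}\prod_{i\in I_j}\cosh\big(n\epsilon_j^22^{-j}/f_0(0)\big),$$
and $\cosh x\le e^{x^2/2}$.

(c) Let $\tilde P_{\theta,u}$ have density $[f_0(x^1)+u(x^1-\theta x^2)]\prod_{m\ge2}f_0(x^m)$. Where the perturbation is nonzero, both $x^1$ and $x^1-\theta x^2$ lie in $[-1/2,1/2]$, so the densities of $\tilde P_{\theta,u}$ and $P_{\theta,u}$ agree. Elsewhere they equal those of $P_{0,0}$ and $P_{\theta,0}$. Their Hellinger distance is thus $O(\theta)$, and replacing $P^n_{\theta,u}$ by $\tilde P^n_{\theta,u}$ costs $O(b)$ in total variation.

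For a real vector $x$, let $u_x$ be (13) with $x$ in place of the signs. Given an independent copy $(\theta',z')$ of $(\theta,z)$, define a matrix $\Lambda$ by
$$x^\top\Lambda y=\frac1{f_0(0)}\int\mathcal Fu_x\,\overline{\mathcal Fu_y}\;\phi_0\big((\theta-\theta')\xi\big)\,d\xi .$$
By Plancherel's theorem,
$$1+\chi^2(E\tilde P^n_{\theta,u},P^n_{0,0})=E(1+z^\top\Lambda z')^n.$$

We have $\|u_y\|=\epsilon_j2^{-j/2}|y|$. The primitive of $\psi$ is compactly supported, so $\|\mathcal Fu_y/\xi\|\le C2^{-j}\|u_y\|$. Since $|\phi_0(y)|\le C\min(1,1/|y|)$,
$$\|\Lambda\|_{\rm op}\le C\epsilon_j^22^{-j}\min\big(1,(2^j|\theta-\theta'|)^{-1}\big).$$
Averaging over $z$ bounds $(1+z^\top\Lambda z')^n$ by $\exp(n^2|\Lambda z'|^2/2)$. Also $|z'|^2\le C2^j$ and $n^2\epsilon_j^42^{-j}\le Cb^4\log n$. Hence
$$1+\chi^2\le E\exp\Big(Cb^4\log n\,\min\big(1,(2^j|\theta-\theta'|)^{-2}\big)\Big).$$

Because $s<3/4$, the ratio $k/\sqrt n$ grows at least like a power of $n$. So the event $2^j|\theta-\theta'|\le\log n$ has probability at most $n^{-a}$, for some $a=a(s)>0$. Consequently
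$$1+\chi^2\le n^{Cb^4-a}+e^{Cb^4/\log n},$$
which tends to 1 when $b$ is small. ∎

**Proposition 5.1 (minimax risk at every distance from independence)** *In the model of Section 2, uniformly in $0<\delta\le1$,*
$$\inf_{\hat C}\ \sup_{K\le\delta}\ E(\hat C-K^2)^2\asymp R_n(\delta)^2 ,$$
*where the infimum is over all estimators.*

**Proof.** *Upper bound.* If $R_n(\delta)=\delta^2$, use the constant 0. Otherwise $\delta>n^{-1/2}$ and, when $s\le1$, also $k\delta>1$. Proposition 4.1 then gives the bound.

*A reduction.* Consider a law $P$ and a prior, both within $\{K\le\delta\}$. Suppose that the mixture is within $1/8$ of $P^n$ in total variation. Suppose also that, with prior probability at least $1/2$, $K^2$ exceeds its value $K_P^2$ at $P$ by at least $\Delta$.

The event $\{\hat C\ge K_P^2+\Delta/2\}$ either has probability at least $1/8$ under $P^n$, or has probability at most $1/4$ under the mixture. In both cases the maximal risk is at least $\Delta^2/32$.

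Put $v=\min\{\delta,\,k^{-s}\min(1,k\delta)\}$. Then $R_n(\delta)\le\delta\min(\delta,n^{-1/2})+v^2$, so it suffices to obtain a gap $\Delta$ of the order of each term.

*First term.* Take $u=0$, $\theta=b\delta$ and $\theta'=\theta+b\min(\delta,n^{-1/2})$. By (12), $\theta\mapsto K^2_{\theta,0}$ is smooth, with a zero of order exactly two at the origin. For $b$ small, both laws satisfy $K\le\delta$, and
$$K^2_{\theta',0}-K^2_{\theta,0}\ge cb^2\delta\min(\delta,n^{-1/2}).$$
Apply Lemma 5.1(a).

*Second term.* Take the single level $k/2<2^j\le k$ and $\epsilon_j=bv/\min(1,k\delta)$, which is allowed in (13). The cross term in (12) is symmetric in law. So by (14), for each $\theta$ and with probability at least $1/2$,
$$K^2_{\theta,u}-K^2_{\theta,0}\ge c\,\epsilon_j^2\min(1,k\theta)^2 .$$
For all signs, $K_{\theta,u}\le C\big(\theta+\epsilon_j\min(1,k\theta)\big)$.

If $s\ge3/4$, take $\theta=b\delta$. Then $K_{\theta,u}\le Cb\delta\le\delta$, and the gap is at least $cb^4v^2$. Since $n^2\epsilon_j^42^{-j}\le Cb^4$, Lemma 5.1(b) applies with $P=P_{\theta,0}$.

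If $s<3/4$, we may assume $\delta>n^{-1/2}$, since otherwise the first term is already $\delta^2$. Take $\theta$ uniform on $[b/\sqrt n,2b/\sqrt n]$. For large $n$ we have $k\delta\geq1$ and $k\theta\ge1$. So $K_{\theta,u}\le Cb\delta\le\delta$, and $K^2_{\theta,u}\ge cb^2v^2$ with probability at least $1/2$. Lemma 5.1(c) applies with $P=P_{0,0}$. ∎

**Corollary 5.1 (distance to independence)** *In the model of Section 2,*
$$\inf_{\hat K}\,\sup\,E(\hat K-K)^2\asymp r_n^2 .$$
*This order is attained by $\hat K=\max(\hat C,0)^{1/2}$, with $\hat C$ given by (9). It equals $1/n$ if and only if $s\ge5/4$.*

**Proof.** Note that $r_n=k^{-s}$ for $s\le1$, and $r_n\asymp k^{1-2s}+n^{-1/2}$ for $s>1$. Proposition 4.1 gives $E(\hat C-K^2)^2\le Cr_n^2(r_n+K)^2$. If $K\le r_n$, use $(\hat K-K)^2\le|\hat C-K^2|$. Otherwise use $|\hat K-K|\le|\hat C-K^2|/K$. This proves the upper bound.

Conversely, on $\{K\le\delta\}$ any estimator may be truncated to $[0,\delta]$ without loss, and then $|\hat K^2-K^2|\le2\delta|\hat K-K|$. By Proposition 5.1 its maximal risk is at least $cR_n(\delta)^2/\delta^2$. Take $\delta=k^{-s}$ if $s\le1$, and $\delta=1/k$ if $s>1$. ∎

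*Remark.* For $s>1$ and $\delta\le1/k$, the nonparametric term of $R_n(\delta)$ is $\delta^2n^{-4(s-1)/(4s+1)}$. The second factor is the nonparametric rate of Bickel and Ritov (1988) for $\int(g')^2$. This agrees with (12), since for small $\theta$ the contrast is close to a multiple of $\theta^2\|(f^1)'\|^2$.

**Corollary 5.2 (the class $B_{spq}$)** *Let $2\le p\le\infty$ and $1\le q\le\infty$. Proposition 5.1 and Corollary 5.1 remain true if the Besov condition in $\mathcal B$ is replaced by $\|g\|_{B_{spq}}\le L$, with $L$ large enough. Constants may then depend on $p$ and $q$.*

**Proof.** For functions supported in $[-1,1]$, the $B_{spq}$ norm dominates the $B_{s2\infty}$ norm up to a constant, so the upper bounds persist. The perturbations used in Proposition 5.1 have a single level, and their $B_{spq}$ norm is at most $C2^{js}\epsilon_j\le Cb$. ∎

## 6. Contrast minimization

The purpose of ICA is to make $K(WA)$ small. We now show that no well conditioned choice of $W$ does this better, in the minimax sense, than the pilot of Lemma 4.1.

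**Proposition 6.1 (residual dependence)** *In the model of Section 2, with the infimum over estimators taking values in $\mathcal M(2\kappa)$,*
$$\inf_{\hat W}\,\sup\,E\,K(\hat WA)\asymp\rho_n .$$

**Proof.** The upper bound follows from Lemma 4.1. For the lower bound, take $\epsilon_j=b2^{-js}$ in (13), on the following levels:

- the level with $k/2<2^j\le k$, if $s<3/4$;
- the level with $\sqrt n/2<2^j\le\sqrt n$, if $3/4\le s<1$;
- all levels with $n^{2/5}\le2^j\le\sqrt n$, if $s=1$;
- no level, if $s>1$.

For all signs and large $n$,
$$\omega(f_0+u,n^{-1/2})\ge cb\rho_n .$$
For $s\le1$ this follows from (14), because $\omega(f_0,n^{-1/2})=O(n^{-1/2})=o(\rho_n)$. For $s>1$ it follows from (3).

Consider two priors, with $\theta$ uniform on $[0,b/\sqrt n]$ and on $[3b/\sqrt n,4b/\sqrt n]$. When $s\ge3/4$, the chosen levels satisfy $2^j\ge k/2$, so $n^2\sum_j\epsilon_j^42^{-j}\le Cb^4$. By Lemma 5.1, for every $s$ both mixtures are within $1/8$ of $P^n_{0,0}$. Hence any estimator $\hat\theta$ satisfies $|\hat\theta-\theta|\ge b/\sqrt n$ with probability at least $3/8$ under one of the two priors.

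Given $\hat W$, choose $i$ maximizing $|\hat W_{i1}|$, so that $|\hat W_{i1}|\ge c$. Put $\hat\theta=-\hat W_{i2}/\hat W_{i1}$. Row $i$ of $M=\hat WA_\theta$ begins with $\hat W_{i1}$ and $\hat W_{i1}(\theta-\hat\theta)$.

If this row comes first in the order achieving $\theta(M)$, then (5) gives $K(M)\ge c\,\omega(f_0+u,|\theta-\hat\theta|)$. Otherwise $\theta(M)\ge c$, and $K(M)\ge c$ by Lemma 3.2. In both cases, $|\hat\theta-\theta|\ge b/\sqrt n$ implies $K(M)\ge cb^2\rho_n$. ∎

## 7. Appendix

For $s<3/4$, an error of order $n^{-1/2}$ in the matrix is too large. We refine each row by maximizing the $L_2$ norm of the projected density, a classical projection pursuit index (Huber, 1985).

We use Theorem 3.3 of Giné, Latała and Zinn (2000), in its undecoupled form. Let $h$ be a bounded symmetric kernel, canonical for the law $P$ of i.i.d. variables $Y_i$. There is a universal $C_0$ such that, for $x>0$, with probability at least $1-C_0e^{-x}$,
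$$\Big|\sum_{i\ne i'}h(Y_i,Y_{i'})\Big|\le C_0\Big(n\|h\|_{L_2(P^2)}x^{1/2}+n\|h\|_{\rm op}x+\sqrt n\sup_y\|h(y,\cdot)\|_{L_2(P)}x^{3/2}+\|h\|_\infty x^2\Big).\tag{15}$$
Here $\|h\|_{\rm op}$ is the norm of the integral operator on $L_2(P)$.

**Lemma 7.1 (refinement by a U-statistic)** *If $s<3/4$, there is an estimator $\hat W\in\mathcal M(2\kappa)$ such that $K(\hat WA)\le Ck^{-s}$ with probability at least $1-Cn^{-2}$. In particular $E\,K(\hat WA)^4\le Ck^{-4s}$.*

**Proof.** Put $\epsilon=n^{-1/2}\log n$, and let $\mathcal V$ be the grid $n^{-2}\mathbb Z^{d-1}\cap[-\epsilon,\epsilon]^{d-1}$. Let $\tilde w_m$ be the rows of $\tilde W$. Fix $\ell$, and set
$$w(v)=\tilde w_\ell+\sum_{m\ne\ell}v_m\tilde w_m,\qquad Y_v=w(v)\cdot X .$$
On a new sample compute
$$U(v)=\frac1{n(n-1)}\sum_{i\ne i'}J(Y_{v,i}-Y_{v,i'}),\qquad J(y)=\frac{\sin2\pi ky}{\pi y}.$$
Row $\ell$ of $\hat W$ is $w(\hat v)$, where $\hat v$ maximizes $U$ on $\mathcal V$. For large $n$, $\hat W\in\mathcal M(2\kappa)$.

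Condition on $\tilde W$ and put $M=\tilde WA$. By (4), outside an event of probability $n^{-2}$, the sources can be numbered so that the off-diagonal entries of $M$ are $O(\sqrt{\log n/n})$. Write $Y_v=\sum_ma_m(v)S^m$. For $|v|_\infty\le\epsilon$,
$$a_\ell(v)=M_{\ell\ell}+O(\epsilon^2),\qquad\eta(v):=\max_{m\ne\ell}|a_m(v)|=O(\epsilon).$$
The linear system $a_m(v)=0$, $m\ne\ell$, is nearly diagonal, and its solution is $o(\epsilon)$. So some $v_0\in\mathcal V$ has $\eta(v_0)\le Cn^{-2}$. By (3), $\omega(f^\ell,\eta(v_0))\le Ck^{-s}$.

*The mean.* Let $g_v$ be the density of $Y_v$. Since $\mathcal FJ=1_{[-k,k]}$, we have $EU(v)=\|g_v\|^2+O(k^{-2s})$. Moreover
$$\|g_v\|^2=\frac1{|a_\ell|}\int|\phi_\ell(\xi)|^2\prod_{m\ne\ell}|\phi_m(a_m\xi/a_\ell)|^2d\xi .$$
By Lemma 3.1(b), one minus the product is of order $\min(1,\eta(v)|\xi|)^2$. As $\epsilon^2\le k^{-2s}$,
$$EU(v)=\frac{\|f^\ell\|^2}{|M_{\ell\ell}|}-\Delta(v)+O(k^{-2s}),\qquad\Delta(v)\asymp\omega(f^\ell,\eta(v))^2.\tag{16}$$

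With $h_v=J*g_v$ and $P_n$ the empirical measure, Hoeffding's decomposition reads
$$U(v)-EU(v)=2(P_n-P)h_v(Y_v)+U_2(v),$$
where $U_2(v)$ is canonical.

*The canonical term.* Since $g_v$ is bounded, the four norms in (15) are at most $C\sqrt k$, $C$, $C\sqrt k$ and $Ck$ for the kernel $J(y-y')$. The same bounds hold for its canonical projection. Take $x=C\log n$ and use $|\mathcal V|\le n^{2d}$. With probability at least $1-n^{-2}$,
$$\max_{\mathcal V}|U_2|\le C\Big(\frac{\sqrt{k\log n}}n+\frac{\log n}n+\frac{\sqrt k\log^{3/2}n}{n^{3/2}}+\frac{k\log^2n}{n^2}\Big)\le Ck^{-2s}.$$
Indeed the first term equals $k^{-2s}$, and it dominates the others because $\sqrt n\le k\le n^{2/(4s+1)}$.

*The linear term.* Since $g_v$ is bounded with bounded support, $\|h_v\|_\infty\le C\log n$. We claim that
$$E\big(h_v(Y_v)-h_{v_0}(Y_{v_0})\big)^2\le C\epsilon^{2s}.\tag{17}$$
Let $\bar h_v$ be the part of $g_v$ with frequencies $|\xi|\le1/\epsilon$, and note that $1/\epsilon\le k$. Replacing $h_v$ by $\bar h_v$ costs $O(\epsilon^s)$ in $L_2(P)$.

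Parametrize the segment from $v_0$ to $v$ by $\tau\in[0,1]$. Then
$$\frac d{d\tau}\bar h_\tau(Y_\tau)=(\partial_\tau\bar h_\tau)(Y_\tau)+(Y_v-Y_{v_0})\,\bar h_\tau'(Y_\tau),\qquad|Y_v-Y_{v_0}|\le C\epsilon .$$
By Lemma 3.1(c), the Fourier transforms of $\partial_\tau\bar h_\tau$ and $\epsilon\bar h'_\tau$ are bounded by $C\epsilon|\xi|\Psi_\ell(a_\ell\xi)1_{|\xi|\le1/\epsilon}$. By Lemma 3.1(a), this function has norm $O(\epsilon^s)$. Since $Y_\tau$ has a bounded density, integration in $\tau$ proves (17).

By Bernstein's inequality, with probability at least $1-n^{-2}$, the linear terms at $v$ and $v_0$ differ by at most
$$C\Big(\epsilon^s\sqrt{\frac{\log n}n}+\frac{\log^2n}n\Big)$$
for all $v\in\mathcal V$. This is $O(k^{-2s})$, because the inequality $(1+s)/2>4s/(4s+1)$ amounts to $4s^2-3s+1>0$, which always holds.

*Conclusion.* The inequality $U(\hat v)\ge U(v_0)$, together with (16), now gives $\omega(f^\ell,\eta(\hat v))\le Ck^{-s}$. The number $\eta(\hat v)$ is the largest off-diagonal modulus in row $\ell$ of $\hat WA$. Applying this to every $\ell$, (5) yields $K(\hat WA)\le Ck^{-s}$. On the exceptional event $K(\hat WA)\le C$, and $n^{-2}\le k^{-4s}$. ∎
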